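\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\XS}{\mathcal{X}^*}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\xav}{x_{\rm av}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed Optimization with Oracles of Unknown Accuracy:\\
Summable Errors or a Continuous Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: In this paper, we determine when a network of agents can converge to a solution of a convex problem by calling first-order oracles whose errors vanish at an unknown rate. We allow every algorithm, including centralized and randomized ones. Under mild assumptions, convergence can be guaranteed if and only if the possible error sequences obey a common summability condition or a minimizer can be chosen continuously over the class of problems. In particular, no algorithm converges on all smooth convex problems under all vanishing errors. On these problems the distributed gradient method, with suitable step sizes, tolerates every nonincreasing error sequence that any other given algorithm tolerates. Examples, including LASSO, illustrate the criterion.

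\section{Introduction}

Suppose that $m$ agents, linked by a communication network, hold convex functions $f_1,\dots,f_m$ and wish to agree on a solution of
\begin{align}\label{prob}
\min_{x\in X} f(x)=\sum_{i=1}^m f_i(x),\qquad X\subseteq\R^n .
\end{align}
The basic algorithm for this task is the distributed subgradient method \cite{NO09,NOP10}, in which each agent averages the estimates of its neighbors and takes a local first-order step.

First-order information is often computed only approximately, and the $(\delta,L)$-oracle of \cite{DGN14} is a standard model for this. Zhu, Zhang and Tang \cite{ZZT22} studied the distributed method with step size $\alpha_k$ and oracle accuracy $\delta_k$ at time $k$. Assuming bounded gradients and a unique minimizer, they proved that all estimates converge to the minimizer if
\begin{align}\label{cond}
\sum_{k=1}^\infty\alpha_k=\infty,\qquad \sum_{k=1}^\infty\alpha_k^2<\infty,\qquad \sum_{k=1}^\infty\alpha_k\delta_k<\infty .
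\end{align}
Their rule never reads $\delta_k$, so one choice of step sizes serves a whole family of accuracy sequences. This family, however, always omits some sequences that tend to zero.

Summability conditions of this kind occur throughout the literature on inexact methods, both centralized \cite{Roc76,AIS98,Kiw04,SLB11} and distributed \cite{ZT21,QMLM24}. For individual methods they are known not to be replaceable by mere vanishing of the errors, see \cite{Roc76} for the proximal point method. This leaves open whether a better method could dispense with them. Known lower bounds for classes of inexact methods concern the objective value \cite{DGN14,GV25} or the deviation between two runs \cite{Ahn22} after finitely many steps, and do not decide the matter.

The closest results we know come from other fields. Bakushinskii \cite{Bak84} showed that a regularization method which ignores the noise level can converge for all data only if the solution operator is continuous. A sequential analogue for real functions is known in computable analysis \cite{BH02}. In both results the limit is prescribed and all vanishing errors are allowed. An optimization algorithm has more freedom: it may converge to any minimizer, this minimizer may depend on the whole history of errors, and only some error sequences need to be tolerated. This leads to our question: {\it For which classes of problems and which families of accuracy sequences does some algorithm converge to an optimal solution of \eqref{prob}?}

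Our contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition (Theorem \ref{thm:main}). Under Assumptions \ref{a:net}--\ref{a:learn} below, an algorithm exists exactly when the class has a continuous selection of minimizers or the family satisfies a block version of \eqref{cond}. Thus partial knowledge of the problem cannot be traded against partial knowledge of the errors. One of the two must suffice alone.
\item We prove a converse to the result of \cite{ZZT22} that covers all algorithms (Corollary \ref{cor}). For every algorithm there are step sizes such that \eqref{cond} holds for each nonincreasing accuracy sequence that the algorithm tolerates on all smooth convex problems.
\item We show that the failure needs no specially designed objective (Theorem \ref{thm:cluster}). Without summability, an algorithm that solves the problems with a unique minimizer can be forced, on any problem with a bounded solution set, to have every minimizer as a cluster point.
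\end{itemize}
The proof of necessity adapts the locking sequences of learning theory \cite{BB75} and ends with Michael's selection theorem \cite{Mic56}.

Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:rule} describes the algorithms and assumptions. Sections \ref{sec:conv} and \ref{sec:nec} prove sufficiency and necessity. Section \ref{sec:ex} contains examples and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $P_X$ for the projection onto $X$. The set $X$ is either $\R^n$, as in \cite{ZZT22}, or a compact convex set with nonempty interior. A map $S$ from a metric space to the nonempty subsets of $\R^n$ is \emph{lower semicontinuous} if $\dist(x,S(u'))\to0$ whenever $x\in S(u)$ and $u'\to u$. We use two classical results.
\begin{itemize}
\item (Michael \cite{Mic56}) For such a map there is a continuous function $s$ with $s(u)$ in the closed convex hull of $S(u)$ for all $u$.
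\item (Robbins and Siegmund \cite{RS71}) If nonnegative sequences satisfy $V_{k+1}\le(1+a_k)V_k+b_k-c_k$ and $\sum_k(a_k+b_k)<\infty$, then $V_k$ converges and $\sum_kc_k<\infty$.
\end{itemize}

\subsection{Convex function and inexact oracle}

Fix $L>0$. Let $\C$ consist of the restrictions to $X$ of convex functions on $\R^n$ with $L$-Lipschitz gradient. Following \cite{DGN14}, a pair $(\phi,g)\in\R\times\R^n$ is a \emph{$(\delta,L)$-answer} for $h$ at $y\in X$ if
\begin{align}\label{oracle}
0\le h(x)-\phi-g^\top(x-y)\le \tfrac L2\|x-y\|^2+\delta\qquad\text{for all }x\in X .
\end{align}
In particular $h(y)-\delta\le\phi\le h(y)$. A convex function on $\R^n$ that has such answers everywhere for arbitrarily small $\delta$ satisfies $h(y+u)+h(y-u)-2h(y)\le L\|u\|^2$ and so belongs to $\C$. Hence $\C$ contains all objectives covered by the exact convergence result of \cite{ZZT22}. We record three facts about $h\in\C$.

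\begin{itemize}
\item[(F1)] If $e\in\C$ and $0\le h-e\le\delta$ on $X$, then $(e(y),\nabla e(y))$ is a $(\delta,L)$-answer for $h$ at $y$.
\item[(F2)] There is a constant $C_h$ such that $\|g\|\le C_h(1+\|y\|)$ for every $(1,L)$-answer at any $y$.
\item[(F3)] If a sequence in $\C$ converges to $h$ on a dense subset of $X$, it converges uniformly on bounded subsets of $X$.
\end{itemize}

For (F1), add $h(x)-e(x)$ to the inequalities \eqref{oracle} for $e$ with $\delta=0$. For (F2) with $X=\R^n$, taking $x=y+g/\|g\|$ gives $\|g\|\le\|\nabla h(y)\|+L/2+1$. For compact $X$, the affine functions in \eqref{oracle} are uniformly bounded on a ball in $X$, so their slopes are bounded. In (F3) the convergence is uniform on a small ball by \cite[Theorem 10.8]{Roc70}. The gradients at its center are therefore bounded, and the sequence is equi-Lipschitz on bounded sets.

A \emph{problem} is a tuple $\ff=(f_1,\dots,f_m)\in\C^m$ for which the solution set $\XS(\ff)$ of \eqref{prob} is nonempty. Its optimal value is $f^*$, and $\PP$ is the set of all problems. On $\C^m$ we use the metric
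\begin{align*}
d(\ff,\ff')=\min\Big\{1,\ \max_i\sup_{x\in X}|f_i(x)-f_i'(x)|\Big\}.
\end{align*}
For $t\in\R$ we put $\ff-t=(f_1-t,\dots,f_m-t)$. A \emph{continuous selection} for $\F\subseteq\PP$ is a continuous map $s\colon\F\to\R^n$ with $s(\ff)\in\XS(\ff)$.

\section{Distributed Rules with Unknown Accuracy}\label{sec:rule}

An \emph{accuracy sequence} is a sequence $\delta=(\delta_k)_{k\ge1}$ in $(0,1]$. A \emph{$\delta$-oracle} for $\ff$ consists of Borel maps, one for each agent $i$ and time $k$, that send $y\in X$ to a $(\delta_k,L)$-answer for $f_i$ at $y$.

At time $k$ an \emph{algorithm} chooses one query point for each agent, receives the answers, and outputs estimates $x_1(k),\dots,x_m(k)\in\R^n$. Its choices are arbitrary measurable functions of a random seed and all answers received so far. It is told neither $\ff$ nor $\delta$. Let $\F\subseteq\PP$ and let $\D$ be a family of accuracy sequences. The algorithm \emph{solves} $(\F,\D)$ if, for every $\ff\in\F$, every $\delta\in\D$ and every $\delta$-oracle for $\ff$, the estimates converge almost surely to a common point of $\XS(\ff)$.

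Our negative results apply to all these algorithms. The positive results use deterministic \emph{distributed} algorithms, in which information travels at time $k$ only along the edges of an undirected graph $\mathcal G_k$. As in \cite{ZZT22}, we assume the following.

\begin{ass}\label{a:net}
Each $\mathcal G_k$ is connected and carries a doubly stochastic matrix $W(k)=[w_{ij}(k)]$. For a fixed $\eta>0$, we have $w_{ij}(k)\ge\eta$ if $i=j$ or $(i,j)$ is an edge, and $w_{ij}(k)=0$ otherwise.
\end{ass}

With a projection added, the rule of \cite{ZZT22} reads
\begin{align}\label{rule}
x_i(k+1)=P_X\Big[\sum_{j=1}^m w_{ij}(k)x_j(k)-\alpha_kg_i(k)\Big],\qquad x_i(1)\in X,
\end{align}
where $(\phi_i(k),g_i(k))$ is the answer for $f_i$ at $x_i(k)$. We also need a variant. A \emph{block partition} divides the positive integers into consecutive finite intervals $I_1,I_2,\dots$. In the \emph{block rule}, each agent keeps its estimate fixed during $I_j$, queries it at every time in $I_j$, and retains an answer with the largest value $\phi$. At the end of $I_j$ the agents perform one update \eqref{rule} with the retained gradients and step size $1/j$.

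We call $\D$ \emph{block summable} if there is a single block partition such that
\begin{align}\label{block}
\sum_{j=1}^\infty\ \min_{k\in I_j}\delta_k<\infty\qquad\text{for every }\delta\in\D .
\end{align}
The next two assumptions are used only for necessity.

\begin{ass}\label{a:shift}
If $\ff\in\F$ and $t\in\R$, then $\ff-t\in\F$.
\end{ass}

\begin{ass}\label{a:reg}
Either all members of $\D$ are nonincreasing, or there is a positive sequence $(b_k)$ with $\delta_k\ge b_k$ for all $\delta\in\D$ and all $k$.
\end{ass}

Assumption \ref{a:shift} says that the optimal value is not known in advance. Assumption \ref{a:reg} does not prevent the oracle from being exact, since $\delta_k$ is only an upper bound on its error. Any family satisfies it once $\delta_k$ is replaced by $\max\{\delta_k,2^{-k}\}$, a change that affects neither \eqref{cond} nor \eqref{block}. The last assumption is used only to turn a continuous selection into an algorithm.

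\begin{ass}\label{a:learn}
Every member of $\D$ tends to zero. Moreover, a sequence in $\F$ that converges pointwise to a member of $\F$ converges to it in the metric $d$.
\end{ass}

By (F3), the second requirement is automatic for compact $X$.

\section{Convergence Analysis}\label{sec:conv}

We first relate \eqref{block} to \eqref{cond}.

\begin{lemma}\label{lem:block}
\begin{itemize}
\item[a)] Subfamilies and countable unions of block summable families are block summable.
\item[b)] If one positive sequence $(\alpha_k)$ satisfies \eqref{cond} for all $\delta\in\D$, then $\D$ is block summable. The converse holds if all members of $\D$ are nonincreasing.
\item[c)] The family of all nonincreasing accuracy sequences tending to zero is not block summable.
\end{itemize}
\end{lemma}
\begin{proof}
a) The claim on subfamilies is clear. Given countably many partitions, choose a partition whose $j$th block contains a full block of each of the first $j$ of them. For every $l$, the sum \eqref{block} over $j\ge l$ for the new partition is at most the whole sum for the $l$th one.

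b) Choose blocks with $\sum_{k\in I_j}\alpha_k\ge1$. Then $\min_{k\in I_j}\delta_k\le\sum_{k\in I_j}\alpha_k\delta_k$. Conversely, merging blocks preserves \eqref{block}, so we may assume $|I_j|\ge2^j$. Put $\alpha_k=1/|I_j|$ for $k\in I_j$. The first two conditions in \eqref{cond} hold, and $\sum_{k\in I_{j+1}}\alpha_k\delta_k\le\min_{k\in I_j}\delta_k$ for nonincreasing $\delta$.

c) Given a partition, take $\delta_k=1/j$ for $k\in I_j$.
\end{proof}

The next lemma is the exact convergence result of \cite{ZZT22} without the assumptions of bounded gradients and uniqueness. The argument is standard.

\begin{lemma}\label{lem:conv}
Suppose Assumption \ref{a:net} holds and $\ff\in\PP$. Let rule \eqref{rule} use $(1,L)$-answers with $\phi_i(k)\ge f_i(x_i(k))-\delta_k$, and let \eqref{cond} hold. Then all $x_i(k)$ converge to a common point of $\XS(\ff)$.
\end{lemma}
\begin{proof}
Fix $x^*\in\XS(\ff)$ and suppress $k$ where possible. Put $\xav=\frac1m\sum_ix_i$, $v_i=\sum_jw_{ij}x_j$, $V_k=\sum_i\|x_i-x^*\|^2$ and $D_k=(\sum_i\|x_i-\xav\|^2)^{1/2}$. Double stochasticity gives $\sum_i\|v_i-x_i\|^2\le4D_k^2$ and
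\begin{align*}
V_k-\sum_l\|v_l-x^*\|^2=\sum_l\sum_{i<j}w_{li}w_{lj}\|x_i-x_j\|^2\ge cD_k^2 .
\end{align*}
Here $c>0$ does not depend on $k$, because each edge of the connected graph $\mathcal G_k$ receives weight at least $\eta^2$. By \eqref{oracle} and convexity,
\begin{align*}
g_i^\top(x_i-x^*)\ge f_i(\xav)+\nabla f_i(\xav)^\top(x_i-\xav)-\delta_k-f_i(x^*).
\end{align*}
Let $G_k^2=\max\{\sum_i\|g_i\|^2,\sum_i\|\nabla f_i(\xav)\|^2\}$, which is $O(1+V_k)$ by (F2). Since $P_X$ is nonexpansive, there is a constant $C$ with
\begin{align*}
V_{k+1}&\le V_k-cD_k^2+6\alpha_kG_kD_k+\alpha_k^2G_k^2+2m\alpha_k\delta_k-2\alpha_k[f(\xav)-f^*]\\
&\le(1+C\alpha_k^2)V_k+C\alpha_k^2+2m\alpha_k\delta_k-\tfrac c2D_k^2-2\alpha_k[f(\xav)-f^*].
\end{align*}
By the Robbins--Siegmund lemma, $V_k$ converges, $D_k\to0$ and $\liminf_kf(\xav(k))=f^*$. So $\xav(k)$ has a cluster point in $\XS(\ff)$. Taking this point as $x^*$ gives $V_k\to0$.
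\end{proof}

We can now show that each of our two conditions is sufficient.

\begin{theorem}\label{thm:suff}
Suppose Assumption \ref{a:net} holds.
\begin{itemize}
\item[a)] If $\D$ is block summable, then a block rule solves $(\PP,\D)$. If in addition the members of $\D$ are nonincreasing, so does rule \eqref{rule} with suitable step sizes.
\item[b)] If $\F$ has a continuous selection and Assumption \ref{a:learn} holds, then a deterministic distributed algorithm solves $(\F,\D)$.
\end{itemize}
\end{theorem}
\begin{proof}
a) Use the partition in \eqref{block}. The answer retained in $I_j$ is a $(1,L)$-answer whose value is within $\min_{k\in I_j}\delta_k$ of the true one. Hence Lemma \ref{lem:conv} applies with time counted in blocks. The second claim follows from Lemmas \ref{lem:block}b) and \ref{lem:conv}.

b) Let $s$ be the selection and let $Z=\{z_1,z_2,\dots\}$ be dense in $X$. Every agent queries every $z_l$ infinitely often. Let $\phi_{il}(k)$ be the latest value returned for $f_i$ at $z_l$ up to time $k$, or $0$ if there is none. For $\ee\in\F$ put
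\begin{align*}
r_k(\ee)=\sum_{i,l}2^{-l}\min\{1,|e_i(z_l)-\phi_{il}(k)|\}.
\end{align*}
Fix a sequence in $\F$ that is dense for pointwise convergence on $Z$, and let $\ee^k$ be its first member with $r_k(\ee^k)<\inf_\F r_k+1/k$. Since $\delta_k\to0$, we have $\phi_{il}(k)\to f_i(z_l)$. Thus $r_k(\ff)\to0$, and so $r_k(\ee^k)\to0$. It follows that $\ee^k\to\ff$ on $Z$, and then in $d$ by (F3) and Assumption \ref{a:learn}. Therefore $s(\ee^k)\to s(\ff)$. If the agents relay all answers, each answer reaches everyone within $m$ steps, because every $\mathcal G_k$ is connected. All agents can thus output $s(\ee^{k-m})$ at time $k>m$.
\end{proof}

\section{Necessity Analysis}\label{sec:nec}

In this section the oracle answers at time $k$ with the exact values and gradients of a \emph{surrogate} $\ee^k\in\C^m$. For $\ff\in\C^m$ and $\e>0$, let
\begin{align*}
U(\ff,\e)=\Big\{\ee\in\C^m:\ \inf_X(f_i-e_i)>0\ \text{ and }\ \sup_X(f_i-e_i)<\e\ \text{ for all }i\Big\}.
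\end{align*}
A finite or infinite sequence of surrogates is \emph{admissible} for $(\ff,\delta)$ if $\ee^k\in U(\ff,\delta_k)$ for all its terms. By (F1), an infinite admissible sequence defines a $\delta$-oracle for $\ff$.

A \emph{history} $w$ is a finite sequence of surrogates, of length $|w|$. An \emph{$(\ff,\e)$-extension} of $w$ is obtained by appending finitely many members of $U(\ff,\e)$, possibly none. Let $\D(\ff,w)$ be the set of $\delta\in\D$ such that $w$ is admissible for $(\ff,\delta)$. We say that $w$ is \emph{good} for $\ff$ if $\D(\ff,w)$ is not block summable. In that case $\D(\ff,w)$ is nonempty. If $\D$ is not block summable, the empty history is good for every $\ff$.

Our first lemma transfers a good history to nearby objectives.

\begin{lemma}\label{lem:transfer}
Let $w$ be good for $\ff$ and let $\e>0$. There is $\sigma>0$ such that, for all $\ff'\in\C^m$ with $d(\ff,\ff')<\sigma$, the history $w$ is good for $\ff'-\sigma$ and $U(\ff'-\sigma,\e/2)\subseteq U(\ff,\e)$.
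\end{lemma}
\begin{proof}
Let $\D_l$ be the intersection of the sets $\D(\ff'',w)$ over all $\ff''$ with $d(\ff,\ff'')<1/l$. Admissibility of $w$ consists of finitely many strict inequalities, so $\D(\ff,w)=\bigcup_{l\ge1}\D_l$. By Lemma \ref{lem:block}a), some $\D_l$ is not block summable. Choose $\sigma$ with $0<2\sigma<\min\{1/l,\e/2\}$. If $d(\ff,\ff')<\sigma$, then $0\le f_i-(f_i'-\sigma)\le2\sigma$ on $X$ for all $i$, and both claims follow.
\end{proof}

We shall want to carry out infinitely many prescribed extensions under one accuracy sequence from $\D$. The difficulty is that the duration of an extension is known only after its error level has been chosen. The next lemma overcomes this.

\begin{lemma}\label{lem:tree}
Suppose Assumption \ref{a:reg} holds. Let $w_0$ be good for $\ff$, let $\e_0>0$, and let $T$ be the set of $(\ff,\e_0)$-extensions of $w_0$ that are good for $\ff$. For all integers $r\ge1$, all $v\in T$ and all $\e\in(0,\e_0]$, let an $(\ff,\e)$-extension $E_r(v,\e)\ne v$ of $v$ be given. Then there are $\delta\in\D$ and an infinite sequence admissible for $(\ff,\delta)$ which has, for each $r$, two prefixes of the form $v^r\in T$ and $E_r(v^r,\e_r)$, with $|v^r|\to\infty$. Each of its terms belongs to $w_0$, or was appended by some $E_r$, or has the form $\ff-t$.
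\end{lemma}
\begin{proof}
Fix $r$ and $w\in T$, and put $N_1=|w|$. For $j=1,2,\dots$ we define $v_j$, $v_j'$ and $N_{j+1}$ in turn. If the members of $\D$ are nonincreasing, let $v_j=w$. Otherwise extend $w$ to a history $v_j$ of length $N_j$ by using the surrogate $\ff-\frac12\min\{b_k,\e_0\}$ at each time $k$ with $|w|<k\le N_j$. In both cases $\D(\ff,v_j)=\D(\ff,w)$, so $v_j\in T$. Put
\begin{align*}
v_j'=E_r(v_j,2^{-j}\e_0),\qquad N_{j+1}=\max\{N_j+1,|v_j'|\}.
\end{align*}
If $\delta\in\D(\ff,w)\setminus\D(\ff,v_j')$, then $\delta_k<2^{-j}\e_0$ for some $k$ with $|v_j|<k\le|v_j'|$. Using monotonicity in the first case and $|v_j|=N_j$ in the second, we obtain
\begin{align*}
\min_{N_j<k\le N_{j+1}}\delta_k<2^{-j}\e_0 .
\end{align*}
Hence $\D(\ff,w)\setminus\bigcup_j\D(\ff,v_j')$ is block summable. Call $v_j'$ an \emph{$r$-child} of $w$ if it is good for $\ff$, in which case it lies in $T$. For the remaining $j$ the family $\D(\ff,v_j')$ is block summable. By Lemma \ref{lem:block}a), there is thus a block summable family $\mathcal B_r(w)$ such that each $\delta\in\D(\ff,w)\setminus\mathcal B_r(w)$ belongs to $\D(\ff,w')$ for some $r$-child $w'$ of $w$.

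Let $T_0=\{w_0\}$ and let $T_r$ be the set of $r$-children of members of $T_{r-1}$. Each $T_r$ is countable. So the union of the families $\mathcal B_r(w)$, over $r\ge1$ and $w\in T_{r-1}$, is block summable. As $w_0$ is good, some $\delta\in\D(\ff,w_0)$ lies outside this union. We can now choose successively an $r$-child $w_r$ of $w_{r-1}$ with $\delta\in\D(\ff,w_r)$. The histories $w_r$ are strictly increasing prefixes of the required sequence.
\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:shift} and \ref{a:reg} hold. If some algorithm solves $(\F,\D)$, then
\begin{align}\label{dich}
\F\text{ has a continuous selection}\qquad\text{or}\qquad\D\text{ is block summable.}
\end{align}
Under Assumptions \ref{a:net}--\ref{a:learn}, condition \eqref{dich} is necessary and sufficient, and when it holds the algorithm can be taken deterministic and distributed.
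\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:suff}. Suppose that an algorithm solves $(\F,\D)$ and that $\D$ is not block summable. We construct a continuous selection in four steps.

\emph{Step 1: removing the randomness.} For a nonempty history $w$, let $\xi_w$ be the output $x_1(|w|)$ when the answers come from $w$, and put
\begin{align*}
\Lambda(w)=\frac{\mathbb E[\xi_w\exp(-\|\xi_w\|)]}{\mathbb E[\exp(-\|\xi_w\|)]}.
\end{align*}
For the empty history put $\Lambda=0$. Consider an infinite sequence admissible for $(\ff,\delta)\in\F\times\D$. Along its prefixes, $\xi_w$ converges almost surely to a random point of $\XS(\ff)$. By dominated convergence $\Lambda(w)$ converges to the corresponding weighted mean. Since $\XS(\ff)$ is closed and convex,
\begin{align}\label{limit}
\Lambda\text{ converges along the prefixes to a point of }\XS(\ff).
\end{align}

\emph{Step 2: locks.} Call $(w,\e)$ a \emph{$\rho$-lock} for $\ff\in\F$ if $w$ is good for $\ff$ and $\|\Lambda(w')-\Lambda(w)\|\le\rho$ for every $(\ff,\e)$-extension $w'$ of $w$. Note that $w'$ is not required to be admissible. We make two claims.
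\begin{itemize}
\item[(i)] If $w_0$ is good for $\ff$ and $\e_0,\rho>0$, there is a $\rho$-lock $(w,\e)$ for $\ff$ such that $\e\le\e_0$ and $w$ is an $(\ff,\e_0)$-extension of $w_0$.
\item[(ii)] Every $\rho$-lock $(w,\e)$ for $\ff$ satisfies $\dist(\Lambda(w),\XS(\ff))\le\rho$.
\end{itemize}
If (i) failed, we could choose the extensions in Lemma \ref{lem:tree} so that $\|\Lambda(E_r(v,\e))-\Lambda(v)\|>\rho$. Along the resulting sequence $\Lambda$ would not be Cauchy, contrary to \eqref{limit}. For (ii), take $\delta\in\D(\ff,w)$, continue $w$ with the surrogates $\ff-\frac12\min\{\delta_k,\e\}$, and apply \eqref{limit}.

\emph{Step 3: a set of distinguished minimizers.} For $\ff\in\F$, let $S(\ff)$ be the set of points $x$ with the following property: for every $\rho>0$ there are $t\in\R$ and a $\rho$-lock $(w,\e)$ for $\ff-t$ with $\|\Lambda(w)-x\|\le\rho$. Here $\ff-t\in\F$ by Assumption \ref{a:shift}. By (ii), $S(\ff)\subseteq\XS(\ff)$. We claim the following.
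\begin{itemize}
\item[(iii)] If $(w_0,\e_0)$ is a $\rho$-lock for $\ff-t$, then $S(\ff)$ contains a point within distance $\rho$ of $\Lambda(w_0)$.
\end{itemize}
Indeed, (i) gives $(1/r)$-locks $(w_r,\e_r)$ for $\ff-t$, $r\ge1$, such that $\e_r\le\e_{r-1}$ and $w_r$ is an $(\ff-t,\e_{r-1})$-extension of $w_{r-1}$. For $l\ge r\ge0$, the history $w_l$ is then an $(\ff-t,\e_r)$-extension of $w_r$. Hence $\Lambda(w_l)$ is Cauchy. Its limit $x$ satisfies $\|x-\Lambda(w_0)\|\le\rho$, and $\|x-\Lambda(w_r)\|\le1/r$ for $r\ge1$, so $x\in S(\ff)$. This proves (iii). Applying (i) to the empty history and then (iii), we see that $S(\ff)$ is nonempty.

\emph{Step 4: $S$ is lower semicontinuous.} Let $x\in S(\ff)$ and $\rho>0$. Take a $\rho$-lock $(w,\e)$ for some $\ff-t$ with $\|\Lambda(w)-x\|\le\rho$, and let $\sigma$ be given by Lemma \ref{lem:transfer} for $w$, $\ff-t$ and $\e$. Let $\ff'\in\F$ satisfy $d(\ff,\ff')<\sigma$. Then $w$ is good for $\ff'-t-\sigma$, and every $(\ff'-t-\sigma,\e/2)$-extension of $w$ is an $(\ff-t,\e)$-extension. So $(w,\e/2)$ is a $\rho$-lock for $\ff'-t-\sigma$. By (iii), $\dist(x,S(\ff'))\le2\rho$.

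Michael's theorem now gives a continuous $s$ with $s(\ff)$ in the closed convex hull of $S(\ff)$, which is contained in $\XS(\ff)$.
\end{proof}

To apply the theorem to all smooth convex problems, we show that a small perturbation can single out any minimizer.

\begin{lemma}\label{lem:isolate}
Let $\ff\in\PP$ have a bounded solution set, and let $p\in\XS(\ff)$ and $\sigma>0$. There is $\ff'\in\PP$ with the same optimal value such that $d(\ff,\ff')<\sigma$ and $\XS(\ff')=\{p\}$. If $X$ is compact, we can take $f_i'=f_i$ for $i\ge2$.
\end{lemma}
\begin{proof}
Let $\ell_i$ be the affine tangent of $f_i$ at $p$ and put $q_i=\ell_i+\frac L2\|\cdot-p\|^2\ge f_i$. For compact $X$, take $f_1'=(1-\theta)f_1+\theta q_1$ with $\theta>0$ small. The new sum is strongly convex, is at least $f$, and equals $f$ at $p$.

For $X=\R^n$, let $f_i'$ be the supremum of the affine functions lying below both $q_i$ and $f_i+\sigma/2$. Its Fenchel conjugate is the maximum of their conjugates and is therefore $(1/L)$-strongly convex. Hence $f_i'\in\C$. Also $f_i\le f_i'\le f_i+\sigma/2$ and $f_i'(p)=f_i(p)$.

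Let $x\ne p$. Since $\XS(\ff)$ is bounded, the ray from $p$ through $x$ contains a point $z$ with $f(z)>f^*$, and so $\nabla f(z)^\top(x-p)>0$. As $\nabla f(p)=0$, there is an index $i$ for which $a=\nabla f_i(z)-\nabla f_i(p)$ satisfies $a^\top(x-p)>0$. The affine function
\begin{align*}
\ell(y)=\ell_i(y)+\theta a^\top(y-p)-\frac{\theta^2\|a\|^2}{2L},\qquad 0<\theta<1,
\end{align*}
lies below $q_i$. It differs by a constant of size $O(\theta)$ from a convex combination of the tangents of $f_i$ at $p$ and $z$. So for small $\theta$ it also lies below $f_i+\sigma/2$, and $f_i'(x)\ge\ell(x)>\ell_i(x)$. Since $f_j'\ge\ell_j$ for all $j$ and $\sum_j\ell_j\equiv f^*$, we get $\sum_jf_j'(x)>f^*=\sum_jf_j'(p)$.
\end{proof}

\begin{corollary}\label{cor}
Suppose Assumption \ref{a:net} holds. For all $m,n\ge1$, and for $X=\R^n$ as well as compact $X$, the following are true.
\begin{itemize}
\item[a)] Under Assumption \ref{a:reg}, some algorithm solves $(\PP,\D)$ if and only if $\D$ is block summable.
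\item[b)] For every algorithm there are step sizes $(\alpha_k)$ with the following property. Whenever the algorithm solves $(\PP,\{\delta\})$ for a nonincreasing $\delta$, condition \eqref{cond} holds and rule \eqref{rule} solves $(\PP,\{\delta\})$ too.
\item[c)] No algorithm solves $(\PP,\{\delta\})$ for all nonincreasing $\delta$ tending to zero.
\end{itemize}
\end{corollary}
\begin{proof}
Let $K\subset X$ be a nondegenerate segment and $f_i=\frac L2\dist(\cdot,K)^2$ for all $i$. By Lemma \ref{lem:isolate}, a continuous selection for $\PP$ would satisfy $s(\ff)=p$ for every $p\in K$. So none exists, and a) follows from Theorems \ref{thm:suff}a) and \ref{thm:main}. For b) and c), apply a) to the family of all nonincreasing $\delta$ for which the given algorithm solves $(\PP,\{\delta\})$, and use Lemmas \ref{lem:block} and \ref{lem:conv}.
\end{proof}

\begin{remark}
Assumption \ref{a:shift} cannot be dropped. Let $X$ be compact and let $\F$ be the class of problems with $f^*=0$, which has no continuous selection by Lemma \ref{lem:isolate}. Let all agents query the same points, visiting each point of a countable dense set infinitely often. Let $X_k$ be the set of $x\in X$ at which the sum of the $m$ returned affine functions is nonpositive at every time up to $k$. If $\delta_k\to0$, then by \eqref{oracle} the compact convex sets $X_k$ decrease to $\XS(\ff)$. Their least-norm points therefore converge to a minimizer, however slowly the errors vanish.
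\end{remark}

Our last theorem describes how badly convergence can fail on a given problem. Let $\PP_1$ be the class of problems with a unique minimizer.

\begin{theorem}\label{thm:cluster}
Suppose $\D$ satisfies Assumption \ref{a:reg} and is not block summable, and let an algorithm solve $(\PP_1,\D)$. For every $\ff\in\PP$ with a bounded solution set there are $\delta\in\D$ and a $\delta$-oracle for $\ff$ under which, almost surely, every point of $\XS(\ff)$ is a cluster point of $x_1(k)$. If $X$ is compact, this oracle can be chosen to return exact gradients to all agents but one.
\end{theorem}
\begin{proof}
Choose $p_1,p_2,\ldots\in\XS(\ff)$ so that every tail of this sequence is dense in $\XS(\ff)$. We define the extensions in Lemma \ref{lem:tree}, with $w_0$ empty and $\e_0=1$. Given $r$, $v$ and $\e$, take $\sigma$ from Lemma \ref{lem:transfer} and then $\ff'$ from Lemma \ref{lem:isolate} with $p=p_r$. Pick $\delta'\in\D(\ff'-\sigma,v)$ and continue $v$ with the surrogates
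\begin{align*}
\ff'-\sigma-\tfrac12\min\{\delta_k',\e/2\}\in U(\ff,\e),\qquad k>|v| .
\end{align*}
The resulting sequence is admissible for $(\ff'-\sigma,\delta')$, so $x_1(k)\to p_r$ almost surely. Cut it at a time $k>|v|$ at which $\|x_1(k)-p_r\|\le1/r$ with probability at least $1-2^{-r}$, and call the result $E_r(v,\e)$.

Lemma \ref{lem:tree} gives $\delta\in\D$ and a $\delta$-oracle for $\ff$ having such a prefix for every $r$. The output at any time depends only on the seed and the surrogates used so far. By the Borel--Cantelli lemma, almost surely all but finitely many of these approximations hold, which proves the first claim. For compact $X$, the components $2,\dots,m$ of every surrogate differ from those of $\ff$ by constants.
\end{proof}

\section{Examples}\label{sec:ex}

Let $X$ be compact and let $\D$ consist of all nonincreasing accuracy sequences tending to zero. All classes below are understood to be closed under adding constants. By Theorem \ref{thm:main} and Lemma \ref{lem:block}c), such a class is solvable exactly when it has a continuous selection.

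\emph{Growth conditions.} The class $\PP_1$ is solvable, since limits of minimizers are minimizers. So is the class of problems with $f(x)-f^*\ge\mu\dist(x,\XS(\ff))^2$ on $X$ for a given $\mu>0$. Indeed, for two such problems at distance $\sigma<1$, every minimizer of one is within $(2m\sigma/\mu)^{1/2}$ of a minimizer of the other, and Michael's theorem applies. The union of these classes over $\mu>0$ is not solvable. It contains the zero problem and the problems $f_i=\frac t2\|\cdot-p\|^2$ for all $p\in X$ and small $t>0$.

\emph{LASSO.} Consider the nonnegative version of the example in \cite{ZZT22},
\begin{align*}
f_i(x)=\tfrac12\|A_ix-y_i\|^2+\tfrac\lambda m{\bf 1}^\top x,\qquad X=[0,2]^n,
\end{align*}
with $\lambda>0$ fixed and $\|A_i\|^2\le L$. Let $A$ be obtained by stacking the $A_i$. The solution set has the form $\{x\in X: Ax=a,\ {\bf 1}^\top x=c\}$. If the $A_i$ are fixed and the $y_i$ vary, then $(a,c)$ depends continuously on the problem, again because limits of minimizers are minimizers. By Hoffman's bound \cite{Hof52}, the distance to a nonempty polyhedron with a fixed constraint matrix is at most a constant times the constraint violation. The solution map is thus lower semicontinuous, and the class is solvable even though its solutions need not be unique.

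If the matrices vary as well, solvability can fail. Take $n=2$, $\lambda=1$, $L\ge3$ and $f_i=f/m$, where
\begin{align*}
f(u,v)=\tfrac12\big((1+t)u+(1-t)v-2\big)^2+u+v,\qquad |t|\le\tfrac12 .
\end{align*}
For $t\ne0$ the minimizer is unique. It tends to $(1,0)$ as $t\downarrow0$ and to $(0,1)$ as $t\uparrow0$, so there is no continuous selection.

\emph{Stable minimizers are not enough.} Let $X=[-1,1]^2$, $K_0=[-1,1]\times\{0\}$ and $h_K=\frac L2\dist(\cdot,K)^2$. For $l\ge1$ let $K_l$ be the triangle with apex $((-1)^l,0)$ and other vertices $(-(-1)^l,\pm1/l)$. Give all agents the same function, either $h_{K_0}$ or $(1-\theta)h_{K_l}+\theta h_E$, where $0\le\theta\le1$ and $E$ is one of the two sides through the apex. Each problem has a minimizer that is approximated by minimizers of all nearby problems in the class: any point of $K_0$ in the first case, and the apex in the second. Yet a continuous selection must choose the apex at $h_{K_l}$, and the apexes alternate while $h_{K_l}\to h_{K_0}$. Hence this class is not solvable.

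\section{Conclusion}\label{sec:con}

We have characterized when exact convergence is possible with first-order oracles of unknown accuracy. Unless minimizers can be selected continuously, every algorithm needs a summability condition on the errors. For nonincreasing accuracies this is exactly the existence of step sizes satisfying \eqref{cond}, and the plain distributed gradient method then suffices. Our algorithm for classes with a continuous selection is only an existence result, and an efficient one under a known growth condition remains to be found. Another open case is that of agents whose oracles obey different families of accuracy sequences.

\end{document}
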